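# How Public Must Information Be for Conformism?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bala and Goyal showed that myopic agents who learn about two equally good technologies end up using the same one if every outcome is public. We determine how far this result extends, in their Bernoulli model with $n$ agents, when outcomes may be delayed or lost according to a schedule fixed in advance. Let $K(t)$ be the number of past outcomes still unseen in period $t$, summed over agents, and let $\pi>1/2$ be the success probability of both technologies.

Conformism is certain under every schedule with $K(t)\le c\sqrt{t\log\log t}$ for large $t$ if and only if
$$c\le \kappa_n\frac{\sqrt{8n\pi(1-\pi)}}{2\pi-1},$$
where $\kappa_n=n$ for even $n$ and $\kappa_n=n+2+\frac1{n-2}$ for odd $n$. The exact boundary is given by Kolmogorov's integral test. Beyond it, we construct schedules under which everyone eventually sees everything and yet both technologies survive with positive probability. If outcomes can be lost but not delayed, the threshold is unchanged for even $n$ and has order $t$ for odd $n$.

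**Key Words:** Social learning, conformism, delayed information, law of the iterated logarithm.

**JEL Classification:** D83, D85, O33.

## 1 Introduction

Consider a society whose members choose repeatedly between two technologies and learn from each other's results. If both technologies are good, an early lead reinforces itself, because the more popular technology generates more good news. Diversity can last only if different people see different evidence. This paper answers the following question:

- How much evidence must remain unseen for two equally good technologies to coexist?

Bala and Goyal (1998a) study two groups of $k+1$ agents. Observation is complete within each group, and $\eta$ members of one group exchange observations with $\eta$ members of the other. Their Proposition 2.4 says that conformism is certain when $\eta=k+1$, so that information is public. Their Proposition 2.3 says that the technologies can coexist when $k-\eta+1>\eta/(2\pi-1)$. In the first case nothing goes unseen, while in the second a fixed fraction of all evidence does. Any society whose information becomes public only in the limit falls between the two.

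We allow any predetermined schedule of observation and measure its distance from public information by its *backlog*: the number of past outcomes that an agent has not yet seen, summed over agents. Our main result identifies the backlog that diversity requires, for every population size $n\ge2$. It is of order $\sqrt{t\log\log t}$, and the boundary is an integral test. On one side, conformism is certain for all schedules and all interior priors (Proposition 2.1). On the other, some schedule sustains diversity with positive probability, even with a common prior and even though every outcome eventually reaches everyone (Proposition 2.2).

Thus complete integration of a society need not produce conformism. Two equal communities that share all their results can keep different practices if news travels between them with a lag that is a vanishing fraction of elapsed time (Corollary 2.1). The parity of the population also matters. An odd society cannot divide evenly, and near the threshold it can remain diverse only if its majority keeps changing sides. This requires news to arrive late. Without late arrivals, an odd society needs a backlog of order $t$ (Proposition 2.3).

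On the technical side, Bala and Goyal suggest that the law of the iterated logarithm may have a wider role in such models. In their own example the strong law of large numbers would suffice, as we explain in Section 2. Here the iterated logarithm determines the answer. The main difficulty is the lower bound, since actions respond to outcomes and the schedule is arbitrary. We show that two coupled copies of the society, biased slightly in opposite directions, cannot both remain balanced. Perturbative couplings are a known way to bound fluctuations from below (Chatterjee, 2019). Our second-moment calculation follows the classical proof of the integral test (Erdős, 1942), and our use of likelihood ratios is in the spirit of Robbins and Siegmund (1970).

The learning rule comes from Bala and Goyal (1998b), and the closest work is Bala and Goyal (1998a, 2001). Ellison and Fudenberg (1995) study conformism among agents who use only current samples. Dasaratha and He (2020) obtain disagreement between two groups of naive agents who each act once. Acemoglu, Ozdaglar and Pattathil (2023) show that slow links preserve useful diversity when the state changes. We know of no earlier threshold on the amount of unseen evidence in the Bala–Goyal model.

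## 2 The Model and Results

The set of agents is $N=\{1,\dots,n\}$, with $n\ge2$. Each of two actions, $x_1$ and $x_2$, is High or Low. A High action succeeds with probability $\pi\in(1/2,1)$ and a Low action with probability $1-\pi$. Agent $i$ regards the two types as independent, and initially believes that they are High with probabilities $\mu_i,\nu_i\in(0,1)$. **Throughout, both actions are in fact High.** Put
$$m=2\pi-1,\qquad v=1-m^2=4\pi(1-\pi).$$

In each period $t=1,2,\dots$, every agent takes the action she considers more likely to be High. Ties are resolved by any fixed function of the history. As in Bala and Goyal's model, she applies Bayes' rule to the outcomes she has seen and draws no further inference from other agents' choices.

Only the description of who sees what is new. Call agent $j$'s action and outcome in period $s$ the *trial* $(j,s)$.

**Definition 2.1** *A schedule specifies deterministic sets $I_i(t)\subset N\times\{1,\dots,t-1\}$, the trials that agent $i$ has seen when she acts in period $t$. These sets increase with $t$ and contain all her own earlier trials. Let $D_i(t)$ be the set of trials before $t$ that are not in $I_i(t)$. The backlog is*
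$$K(t)=\sum_{i\in N}|D_i(t)|.$$

Public information is the case $K\equiv0$. In a fixed network, $K(t)$ is $t-1$ times the number of absent directed links.

Write $\sigma_j(s)=1$ if agent $j$ chooses $x_1$ in period $s$, and $\sigma_j(s)=-1$ otherwise. Write $Y_j(s)=1$ for a success and $Y_j(s)=-1$ for a failure. The $Y_j(s)$ are independent with mean $m$. The evidence that a trial gives in favor of $x_1$ is $X_j(s)=\sigma_j(s)Y_j(s)$. By Bayes' rule, the difference between agent $i$'s log-odds for the two actions, in units of $\log(\pi/(1-\pi))$, is
$$L_i(t)=a_i+\sum_{(j,s)\in I_i(t)}X_j(s),\tag{1}$$
where $a_i$ is determined by her prior. Her choice satisfies $\sigma_i(t)L_i(t)\ge0$.

**Definition 2.2** *Conformism obtains if, almost surely, there is an action that all agents choose in all sufficiently late periods. Diversity persists if, with positive probability, one agent chooses $x_1$ and another chooses $x_2$ in all sufficiently late periods.*

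For a nondecreasing function $\phi:[1,\infty)\to[1,\infty)$, define
$$A_\phi(t)=\frac{\sqrt{nvt}}{m}\,\phi(t),\qquad J(\phi)=\int_1^\infty\phi(t)e^{-\phi(t)^2/2}\,\frac{dt}{t}.$$
Also let
$$\kappa_n=\begin{cases}n&\text{if $n$ is even,}\\[2pt] n+2+\dfrac1{n-2}&\text{if $n$ is odd.}\end{cases}$$
Our first result is the lower bound.

**Proposition 2.1** *Suppose that $J(\phi)=\infty$. Under every schedule with $K(t)\le\kappa_nA_\phi(t)$ for all large $t$, conformism obtains, whatever the priors and the tie-breaking rule.*

The reason is as follows. Chance moves the total evidence up and down by about $mA_\phi(t)$, and nearly all of this movement is seen by everyone. A divided society can withstand it only if each agent's choice is protected by a margin worth $A=A_\phi(t)$ trials. In an even society, the cheapest protection splits the agents in half and hides from each of them $A$ trials of the rival action. This costs $nA$.

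In an odd society the majority's action keeps gaining evidence, so the majority must change repeatedly. An agent who changes sides must jump from margin $A$ on one side to margin $A$ on the other. Otherwise the date of her switch would respond to chance and amplify it. The jump uses a stock of $2A$ additional unseen trials. While the stock for the next jump accumulates, the total evidence drifts, and covering this drift costs a further $A/(n-2)$.

The next result shows that neither the constant nor the integral condition can be improved.

**Proposition 2.2** *Suppose that $J(\phi)<\infty$. There is a schedule with $K(t)\le\kappa_nA_\phi(t)$ for all large $t$ under which every trial is eventually seen by every agent and diversity persists, whatever the priors and the tie-breaking rule.*

The schedule follows the description above. When $n$ is odd, there are two equal camps and one swing agent, who receives news in batches and changes sides forever.

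**Corollary 2.1** *(a) Conformism obtains under every schedule with $K(t)\le c\sqrt{t\log\log t}$ for large $t$ if and only if $c\le\kappa_n\sqrt{8n\pi(1-\pi)}/(2\pi-1)$.*

*(b) Let the society consist of two groups of size $n/2$. Suppose that in each late period $t$ an agent has seen all earlier trials, except those of the other group in the last $d(t)=\lfloor c\sqrt{t\log\log t}\rfloor$ periods. Then conformism obtains if*
$$c\le\frac{1}{2\pi-1}\sqrt{\frac{32\pi(1-\pi)}{n}},$$
*and diversity persists otherwise.*

Finally, say that a schedule has *no late arrivals* if $D_i(t)\subset D_i(t+1)$ for all $i$ and $t$. Such a schedule is a time-varying network: each trial is seen at once or never.

**Proposition 2.3** *(a) If $n$ is even and $J(\phi)<\infty$, diversity persists under some schedule with no late arrivals and $K(t)\le\kappa_nA_\phi(t)$ for large $t$.*

*(b) If $n$ is odd, conformism obtains under every schedule with no late arrivals and $\limsup K(t)/t<\pi-1/2$. Diversity persists under some such schedule with $K(t)=(n-1)(t-1)$.*

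We add two remarks. First, Proposition 2.1 also covers random schedules that are independent of the outcomes and almost surely satisfy its bound, since we may condition on the schedule. Second, in the fixed society of Bala and Goyal, diversity persists for every $\eta\le k$. If each group keeps to its own action, every agent's expected margin grows at rate at least $m(k+1-\eta)$, and the elementary part of Lemma A.6 applies.

## 3 Conclusion

For two High technologies and predetermined schedules, the conformism theorem of Bala and Goyal tolerates every backlog bounded by $\kappa_nA_\phi(t)$ exactly when $J(\phi)$ diverges. A share of unseen evidence of order $\sqrt{(\log\log t)/t}$ can keep a society divided, and a share of smaller order cannot. Our lower bound uses the fact that the schedule does not react to outcomes. We have not determined the threshold for a gatekeeper who sees the outcomes before deciding what to withhold.

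## 4 Appendix

Write
$$S(t)=\sum_j\sigma_j(t),\qquad W(t)=\sum_{s<t}\sum_jX_j(s),\qquad \varepsilon_j(s)=X_j(s)-m\sigma_j(s).$$
Order the trials by period, and by agent within a period. Then the $\varepsilon_j(s)$ are martingale differences, bounded by 2, with conditional variance $v$. For any martingale differences bounded by 2 and any deterministic index set $D$, Azuma's inequality gives
$$\mathrm P\Big(\Big|\sum_D\varepsilon\Big|>x\Big)\le2e^{-x^2/(8|D|)}.\tag{A.1}$$
Unless stated otherwise, constants may depend on $n$, $\pi$ and the priors.

We use the convergence half of Kolmogorov's test (Itô and McKean, 1965). It says that if $\beta$ is a standard Brownian motion, and $\psi$ is eventually positive and nondecreasing with $\int^\infty\psi e^{-\psi^2/2}\,dt/t<\infty$, then almost surely $|\beta(t)|<\sqrt t\,\psi(t)$ for all large $t$. We also need a standard approximation.

**Lemma A.1** *A martingale $(M_s)$ with $M_0=0$ and uniformly bounded increments can be realized together with a Brownian motion $\beta$ so that the following holds. Whenever the conditional variances of its first $u$ increments lie within $u^{-1/3}$ of 1,*
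$$\mathrm P\Big(\max_{s\le u}|M_s-\beta(s)|>u^{0.4}\Big)\le Cu^{-1/3},$$
*where $C$ depends only on the bound on the increments. If all conditional variances equal 1, then $|M_s-\beta(s)|=O(s^{0.4})$ almost surely.*

**Proof:** The martingale Skorokhod embedding (Hall and Heyde, 1980, Theorem A.1) gives $M_s=\beta(\theta_s)$. The increments of $\theta$ have conditional means equal to the conditional variances of the increments of $M$. Their conditional second moments are at most a constant times the conditional fourth moments of the increments of $M$.

By Doob's inequality, $\max_{s\le u}|\theta_s-s|\le2u^{2/3}$ outside an event of probability $O(u^{-1/3})$. The probability that $\beta$ moves by more than $u^{0.4}$ within time $2u^{2/3}$ of some integer $s\le u$ decays faster than any power of $u$. The last assertion follows from the Borel–Cantelli lemma along powers of 2. $\square$

**Proof of Proposition 2.1:** Choose an integer $c_0$ with $n((1-\pi)/\pi)^{c_0}\le1/2$. Say that there is a *landslide* in period $t$ if
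$$|W(t)|\ge K(t)+\max_i|a_i|+c_0.$$
Lemma A.2 reduces the problem to producing landslides, and Lemmas A.3–A.5 produce them.

**Lemma A.2** *Almost surely, if there are infinitely many landslides, then all agents eventually choose the same action forever.*

**Proof:** Suppose there is a landslide at $t$, say with $W(t)>0$. In period $t$ and every later period, agent $i$'s prior and the trials before $t$ together contribute at least $c_0$ to (1), whichever of those trials are released.

List the trials from period $t$ onward in the order in which $i$ sees them. This order is deterministic, so the partial sums of their $Y$'s form a simple random walk with upward probability $\pi$. With probability at least $1/2$, none of these $n$ walks reaches $-c_0$. By induction, everyone then chooses $x_1$ from period $t$ on.

Thus the conditional probability of eventual agreement on a fixed action is at least $1/2$ at every landslide. Lévy's zero–one law completes the proof. $\square$

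The next lemma is deterministic and is the source of $\kappa_n$. In its application, $U_i$ and $V_i$ count the trials of $x_1$ and $x_2$ that agent $i$ has not seen.

**Lemma A.3** *There is a constant $C$, depending only on $n$, with the following property. Let $A>0$ and $R,b\ge0$. On an interval of at least $C(R+b+1)$ periods, let signs $\sigma_i(t)$ with sum $S(t)$, and numbers $w(t)$ and $U_i(t),V_i(t)\ge0$, be given. Suppose that $w(t+1)=w(t)+S(t)$, that $|w(t)|\le R$, and that*
$$\begin{aligned}U_i(t+1)&\le U_i(t)+\#\{j\ne i:\sigma_j(t)=1\},\\ V_i(t+1)&\le V_i(t)+\#\{j\ne i:\sigma_j(t)=-1\}.\end{aligned}\tag{A.2}$$
*Suppose also that, in all but at most $b$ periods,*
$$\sigma_i(t)\,\big(w(t)-U_i(t)+V_i(t)\big)\ge A\quad\text{for every }i.\tag{A.3}$$
*Then $K^*:=\max_t\sum_i(U_i(t)+V_i(t))\ge\kappa_nA-C(b+1)$.*

**Proof:** Call a period *good* if (A.3) holds. The symbols $\gtrsim$ and $\lesssim$ denote inequalities up to an additive error $C'(b+1)$, with $C'$ depending only on $n$. From one good period to the next, $w$ changes by at most $n(b+1)$, and each $U_i$ and $V_i$ increases by at most that amount.

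*Step 1: a change of majority.* Since $|w|\le R$, any stretch of more than $2R+(n+1)b+1$ periods contains a good period with $S\ge0$ and a good period with $S\le0$. Using three successive stretches, we find consecutive good periods $t<t'$ with $S(t)\ge0\ge S(t')$, and a later good period with $S\ge0$.

Put $x=w(t')$ and $K_i=U_i(t)+V_i(t)$. Define
$$\gamma_i=\begin{cases}V_i(t')-(A-x)&\text{if }\sigma_i(t')=1,\\ V_i(t')&\text{if }\sigma_i(t')=-1.\end{cases}$$
By (A.3), $\gamma_i\ge0$, and

- if $\sigma_i(t')=1$, then $V_i(t)\gtrsim A-x+\gamma_i$;
- if $\sigma_i(t')=-1$, then $U_i(t)\gtrsim A+x+\gamma_i$;
- if $\sigma_i(t)=1$, then $V_i(t)\gtrsim A-x+U_i(t)$.

In particular, an agent who switches from $1$ to $-1$ has $V_i(t)\gtrsim2A$ and $K_i\gtrsim3A+x+\gamma_i$.

At least $\lceil n/2\rceil$ agents have sign $-1$ at $t'$, and at most $\lfloor n/2\rfloor$ have sign $-1$ at both dates. Choose a set $\Gamma$ of $\lceil n/2\rceil$ agents of the first kind that contains all those of the second kind. Members of $\Gamma$ have $K_i\gtrsim A+x$, and all other agents have $K_i\gtrsim A-x$. For even $n$, summing gives $K^*\gtrsim nA$, as required.

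Now let $n=2r+1$, and put $\Delta=K^*-(n+2)A$. The set $\Gamma$ contains an agent who switches, and it can be chosen to contain any one prescribed agent with sign $-1$ at $t'$. Hence, for every agent $g$,
$$K^*\gtrsim(r+1)(A+x)+2A+r(A-x)+\gamma_g.$$
Equivalently,
$$x+\gamma_g\lesssim\Delta.\tag{A.4}$$

*Step 2: the change back.* Since $n$ is odd, $S$ is never zero. Let $s'$ be the first good period after $t'$ with $S>0$, and let $s$ be the preceding good period. Put $y=-w(s')$. Applying Step 1 to $s,s'$ with signs reversed gives
$$y\lesssim\Delta.\tag{A.5}$$
Choose $g$ with $\sigma_g(s)=-1$ and $\sigma_g(s')=1$. By (A.3), $V_g(s')\ge A+y$.

In the good periods of $[t',s')$ we have $S\le-1$, and the sum of $|S|$ over these periods is $\lesssim x+y$. In each of them, $(n+|S|)/2$ agents have sign $-1$. So $V_g$ rises by at most $(r+1)|S|$, and by at most $r|S|$ if $g$ herself has sign $-1$.

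Suppose first that $g$ has sign $-1$ in all these periods. Then $A+y\lesssim\gamma_g+r(x+y)$. By (A.4) and (A.5),
$$A\lesssim r(x+\gamma_g)+(r-1)y\lesssim(2r-1)\Delta.$$

Otherwise, $g$ switches from $1$ to $-1$ between consecutive good periods $q<q'$ in $[t',s]$. By (A.3),
$$V_g(q')\le U_g(q')-w(q')-A\lesssim U_g(q)-w(q)-A\le V_g(q)-2A.$$
Therefore $3A+y\lesssim V_g(t')+(r+1)(x+y)$. If $\sigma_g(t')=1$, this gives
$$2A\lesssim r(x+\gamma_g)+ry\lesssim2r\Delta.$$
If $\sigma_g(t')=-1$, it gives
$$3A\lesssim(r+1)(x+\gamma_g)+ry\lesssim(2r+1)\Delta.$$
Both $1/r$ and $3/(2r+1)$ are at least $1/(2r-1)$. So in every case $\Delta\gtrsim A/(n-2)$. $\square$

We now divide time into blocks. For $\ell\ge3$ let
$$\phi_\ell=\max\{\phi((\ell+1)!),\sqrt{\log\ell}\},\qquad \chi(x)=xe^{-x^2/2}.$$
The function $\chi$ decreases on $[1,\infty)$. Splitting the integral $J(\phi)$ at the factorials shows that $\sum_\ell(\log\ell)\chi(\phi((\ell+1)!))=\infty$.

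It follows that $\sum_\ell(\log\ell)\chi(\phi_\ell)=\infty$. Indeed, either the two series eventually agree, or $\phi_\ell=\sqrt{\log\ell}$ infinitely often. In the latter case, the partial sum up to such an $\ell$ is at least $(\ell-2)\chi(\sqrt{\log\ell})$, which is unbounded.

The terms with $\phi_\ell^2>4\log\ell$ have a finite sum. Hence there is a set $\mathcal L$ of integers, all of the same parity, such that
$$\log\ell\le\phi_\ell^2\le4\log\ell\quad(\ell\in\mathcal L),\qquad \sum_{\ell\in\mathcal L}(\log\ell)\chi(\phi_\ell)=\infty.\tag{A.6}$$

For large $\ell\in\mathcal L$ put
$$t_0=(\ell-1)!,\qquad T=\ell!,\qquad z=(1+2/\ell)\phi_\ell.$$
Note that $\ell=T^{o(1)}$ and $z^2=\phi_\ell^2+o(1)$. Let $F_\ell$ be the event that a landslide occurs in the block $[T,(\ell+1)!)$. Throughout this block, $K(t)\le T^{0.51}$.

Call the history before $t_0$ *regular* if, for every $i$ and every $t$ in the block, the sum of $\varepsilon$ over the trials in $D_i(t)$ that precede $t_0$ has absolute value at most $T^{0.3}$. By (A.1) and the Borel–Cantelli lemma, almost surely the history is regular for all large $\ell\in\mathcal L$.

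Fix a regular history. For an integer $u\in[T,\ell T]$ let
$$\delta=z\sqrt{v/(nu)},\qquad H=nu\delta=z\sqrt{nvu}.$$
Define two laws $\mathrm Q_u^+$ and $\mathrm Q_u^-$ for the continuation of this history. Under $\mathrm Q_u^\pm$, agents follow their usual rules, and every $X_j(t_0)$ equals $\pm1$. In each later period $s$, the $X_j(s)$ are conditionally independent signs with means $m\sigma_j(s)\pm\delta_s$. Here $\delta_s=\delta$ for $t_0<s\le t_0+u$, and $\delta_s=0$ afterwards. All estimates below are uniform in $u$ and in the regular history.

**Lemma A.4** *For large $\ell\in\mathcal L$, we have $\mathrm Q_u^+(F_\ell)+\mathrm Q_u^-(F_\ell)\ge1-1/T$.*

**Proof:** Consider the window $t_0+u<t\le t_0+u+T^{0.9}$. It lies in the block, and its periods satisfy $t\le(1+2/\ell)u$. In the window, therefore,
$$K(t)\le\frac{\kappa_n}{m}\sqrt{nvu}\,(1+1/\ell)\phi_\ell\le\frac{\kappa_nH}{m}-T^{0.4}.\tag{A.7}$$

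Couple the two laws using independent variables $\omega_j(s)$, uniform on $[-1,1]$. For $s>t_0$, set $X_j^\pm(s)=1$ exactly when $\omega_j(s)\le m\sigma_j^\pm(s)\pm\delta_s$. Each agent sees her own trial of period $t_0$. By induction, in every later period,
$$L_i^+\ge L_i^-+2,\qquad\sigma_i^+\ge\sigma_i^-,\qquad X_i^+\ge X_i^-.$$
The gap in the first inequality makes the tie-breaking rule irrelevant.

With probability at least $1-1/T$, both of the following hold.

(i) For all $i$ and all $t$ in the window, $L_i^+(t)-L_i^-(t)\ge2H-O(T^{0.3})$.

(ii) In both copies, the sum of $X^\pm-m\sigma^\pm\mp\delta_s$ over $D$ is at most $T^{0.01}|D|^{1/2}$ in absolute value, for each of the following sets $D$: the part of $D_i(t)$ after $t_0$, with $t$ in the window; and all trials in a subinterval of the window.

Property (ii) follows from (A.1) and a union bound. For (i), mark a trial with $t_0<s\le t_0+u$ if $\omega_j(s)$ lies in $(m\sigma_j^-(s)-\delta,\ m\sigma_j^-(s)+\delta]$. The marks are independent and have probability $\delta$, and a marked trial has $X^+-X^-=2$. At the start of the window, agent $i$ has seen a deterministic set of at least $nu-T^{0.51}$ of the eligible trials. The number of marks among them is binomial with mean $H-O(T^{0.02})\le T^{0.51}$. Chernoff's bound now gives (i).

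Assume (i) and (ii), and suppose that neither copy has a landslide in the window. Then $|W^\pm|=O(T^{0.51})$ there. By (ii), the sum of $S^+-S^-$ over the window is $O(T^{0.51})$. So the two action profiles differ in only $O(T^{0.51})$ periods of the window. Consequently there is a subinterval of length $\lfloor T^{0.6}\rfloor$, beginning at some $t_1$, in which they differ in only $O(T^{0.21})$ periods.

On this subinterval, let $U_i(t)$ and $V_i(t)$ count the trials in $D_i(t)$ with $\sigma^-=1$ and $\sigma^-=-1$, respectively. These counts satisfy (A.2). Put
$$w(t)=\frac{W^-(t_1)+H}{m}+\sum_{t_1\le s<t}S^-(s).$$
By (ii), $mw(t)=W^-(t)+H+O(T^{0.31})$, so $|w|=O(T^{0.51})$. By regularity, (ii), and the bound $\delta K(t)=O(T^{0.02})$, the sum of $X^-$ over $D_i(t)$ is $m(U_i(t)-V_i(t))+O(T^{0.3})$. Hence
$$L_i^-(t)+H=m\big(w(t)-U_i(t)+V_i(t)\big)+O(T^{0.31}).$$

Take a period in which the profiles agree. If agent $i$ has sign $1$, then $L_i^-\ge0$, so the left side is at least $H$. If she has sign $-1$, then $L_i^+\le0$, so by (i) the left side is at most $-H+O(T^{0.3})$. Thus (A.3) holds with $A=H/m-O(T^{0.31})$.

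Lemma A.3 now yields a period with $K(t)\ge\kappa_nH/m-O(T^{0.31})$, contradicting (A.7). So at least one copy has a landslide whenever (i) and (ii) hold. $\square$

**Lemma A.5** *There is $c>0$ such that, for large $\ell\in\mathcal L$, the conditional probability of $F_\ell$ given any regular history is at least $c(\log\ell)\chi(\phi_\ell)$.*

**Proof:** Let $u_k=\lceil Te^{k/z^2}\rceil$ for integers $0\le k\le z^2\log\ell$. By Lemma A.4, one sign satisfies $\mathrm Q_{u_k}^\pm(F_\ell)\ge1/2-1/T$ for all $k$ in a set $\mathcal K$ with $|\mathcal K|\ge\frac12z^2\log\ell$. By symmetry, assume that the sign is $+$, and write $\mathrm Q_k=\mathrm Q_{u_k}^+$.

Let $\mathrm P'$ be the true law, conditioned on the history and on $X_j(t_0)=1$ for all $j$. The latter event has conditional probability at least $(1-\pi)^n$, so it suffices to bound $\mathrm P'(F_\ell)$. Define
$$Z_k=\frac1{\sqrt{nvu_k}}\sum_{t_0<s\le t_0+u_k}\sum_j\varepsilon_j(s),\qquad f(x)=\min\{1,e^{z(x-z)}\},\qquad p=\frac{e^{-z^2/2}}z.$$

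*First moment.* The density of $\mathrm Q_k$ with respect to $\mathrm P'$ is $\Lambda_k=\prod(1+\delta\varepsilon_j(s)/v)$, where the product runs over the trials in $Z_k$ and $\delta$ corresponds to $u_k$. Each trial satisfies $\varepsilon^2=v-2m\sigma\varepsilon$. Under $\mathrm Q_k$, (A.1) gives $|\sum\sigma\varepsilon|\le T^{0.6}$ with probability at least $1-1/T$. On that event, Taylor's formula gives
$$\log\Lambda_k=zZ_k-z^2/2+o(1).\tag{A.8}$$

Under $\mathrm Q_k$, the variables $\varepsilon-\delta$ for these trials are martingale differences with conditional variance $v+O(\delta)$. Their normalized sum is $Z_k-z$. With $\Phi$ the standard normal distribution function, Lemma A.1 implies
$$\mathrm Q_k(Z_k\le z+1/z)\ge\Phi(1/z-T^{-0.1})-O(T^{-1/3})\ge\frac12+\frac1{3z}.$$
So, with $\mathrm Q_k$-probability at least $1/(4z)$, the event $F_\ell$ occurs, (A.8) holds, and $Z_k\le z+1/z$. In that case $\Lambda_k\le2e^{1+z^2/2}f(Z_k)$. It follows that
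$$\mathrm E'[f(Z_k)\mathbf 1_{F_\ell}]\ge\frac{p}{8e}\qquad(k\in\mathcal K).\tag{A.9}$$

*Second moment.* Apply Lemma A.1 under $\mathrm P'$ up to time $\ell T$, and put $G_k=\beta(u_k)/\sqrt{u_k}$. Since $f$ is bounded by 1 and is $z$-Lipschitz,
$$\mathrm E'[f(Z_k)f(Z_{k'})]=\mathrm E[f(G_k)f(G_{k'})]+O(T^{-0.08}).$$
The correlation $\rho$ of $G_k$ and $G_{k'}$ satisfies $\log(1/\rho)=|k-k'|/(2z^2)+O(1/T)$.

Write $G_k+G_{k'}=\sqrt{2(1+\rho)}\,G$ with $G$ standard normal, and put $\alpha=z\sqrt{2/(1+\rho)}$. Then $f(G_k)f(G_{k'})\le\min\{1,e^{(1+\rho)\alpha(G-\alpha)}\}$. Integrating separately over $G>\alpha$ and $G\le\alpha$ gives
$$\mathrm E[f(G_k)f(G_{k'})]\le e^{-z^2/(1+\rho)}\Big(\frac1\alpha+\int_0^\infty e^{-\rho\alpha x-x^2/2}\,dx\Big).$$
If $\rho\ge1/2$, this is at most $3pe^{-z^2(1-\rho)/4}\le Cpe^{-|k-k'|/16}$, because $1-\rho\ge\frac12\log(1/\rho)$. If $\rho<1/2$, it is at most $3e^{-2z^2/3}$.

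There are $O(z^4)$ indices, and $z^4(e^{-2z^2/3}+T^{-0.08})=o(p)$ by (A.6). Therefore
$$\mathrm E'\Big[\Big(\sum_{k\in\mathcal K}f(Z_k)\Big)^2\Big]\le C|\mathcal K|p.$$
Together with (A.9), the Cauchy–Schwarz inequality gives $\mathrm P'(F_\ell)\ge c'|\mathcal K|p\ge\frac12c'(\log\ell)\chi(z)$ for some $c'>0$. Finally, $\chi(z)/\chi(\phi_\ell)\to1$. $\square$

The event $F_\ell$ is determined by the history before $(\ell+1)!$. This date is no later than the $t_0$ of the next member of $\mathcal L$. By Lemma A.5 and (A.6), the successive conditional probabilities of the events $F_\ell$ almost surely have an infinite sum. Lévy's conditional Borel–Cantelli lemma shows that infinitely many of them occur. Proposition 2.1 now follows from Lemma A.2. $\square$

For the constructions, call a deterministic array of signs $\bar\sigma_j(s)$ a *plan*. Agent $i$'s *margin* in period $t$ is
$$\bar\sigma_i(t)\sum_{(j,s)\in I_i(t)}\bar\sigma_j(s).$$

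**Lemma A.6** *Suppose that either*

*(a) every margin is at least $ct$ for large $t$, where $c>0$; or*

*(b) $K(t)=O(t^{0.51})$ and every margin is at least $A_\psi(t)-O(t^{0.4})$, where $\psi$ is nondecreasing, $\psi(t)=O(\log t)$ and $J(\psi)<\infty$.*

*Then, for any priors and tie-breaking rule, there is a positive probability that all agents follow the plan in all sufficiently late periods.*

**Proof:** Put $\bar X=\bar\sigma Y$ and $\bar\varepsilon=\bar X-m\bar\sigma$, and define $\bar L_i$ by (1) with $\bar X$ in place of $X$. We claim that almost surely $\bar\sigma_i(t)\bar L_i(t)>0$ for all $i$ and all large $t$.

In case (a) this is the strong law of large numbers. In case (b), (A.1) shows that the sum of $\bar\varepsilon$ over $D_i(t)$ is almost surely $O(t^{0.3})$. The function $\psi-1/\psi$ is nondecreasing and also has a convergent integral. So Lemma A.1 and Kolmogorov's test give, almost surely,
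$$\Big|\sum_{s<t}\sum_j\bar\varepsilon_j(s)\Big|\le\sqrt{nvt}\,\Big(\psi(t)-\frac1{\psi(t)}\Big)+O(t^{0.4}).$$
Thus $\bar\sigma_i(t)\bar L_i(t)\ge\sqrt{nvt}/\psi(t)-O(t^{0.4})$, which proves the claim.

We can therefore choose a date $t_1$ and an array $\mathbf x$ such that, with positive probability, $\bar X=\mathbf x$ before $t_1$ and $\bar\sigma_i(t)\bar L_i(t)>0$ for all $i$ and all $t\ge t_1$. Given $\mathbf x$, the second requirement is an event $B$ of positive probability that depends only on the $Y$'s from $t_1$ onward.

In the actual process, each $X_j(s)$ takes either value with conditional probability at least $1-\pi$. So the event that $X=\mathbf x$ before $t_1$ has positive probability, and it is independent of $B$. When both events occur, induction gives $L_i(t)=\bar L_i(t)$ and $\sigma_i(t)=\bar\sigma_i(t)$ for all $t\ge t_1$. $\square$

**Proof of Proposition 2.2:** We first smooth $\phi$. For large $t$ put
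$$\tilde\phi(t)=\min\{\phi(t),2\sqrt{\log\log t}\},\qquad\psi(t)=\int_{t/e}^t\tilde\phi(s)\,\frac{ds}s,$$
and extend $\psi$ as a constant to small $t$. Then $\psi$ is nondecreasing, and $\tilde\phi(t/e)\le\psi(t)\le\tilde\phi(t)$ for large $t$. Hence $J(\psi)<\infty$.

Write $A=A_\psi$ and $a(t)=\lfloor A(t)\rfloor$. The function $A$ is absolutely continuous, with $A'(t)=O(t^{-1/2}\log t)$. In particular, $a(t+1)-a(t)\in\{0,1\}$ for large $t$.

We shall give a plan and, from some large date $\tau$ on, nonnegative integers $U_i(t),V_i(t)=O(A(t))$ that satisfy (A.2) for the plan. Let $D_i(t)$ consist of the last $U_i(t)$ trials of other agents with planned sign $1$, and the last $V_i(t)$ with planned sign $-1$. For $t<\tau$, let $I_i(t)$ be the part of $I_i(\tau)$ that precedes $t$.

A count will be nonzero only if other agents supply a trial of that sign in every period. So enough trials are available, and each is eventually seen. Condition (A.2) ensures that the sets $I_i(t)$ increase. If $w(t)$ is the sum of all planned signs before $t$, then agent $i$'s margin is $\bar\sigma_i(t)(w(t)-U_i(t)+V_i(t))$.

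Take disjoint groups $N_1$ and $N_2$ of size $r=\lfloor n/2\rfloor$, with constant planned signs $1$ and $-1$. Set
$$(U_i,V_i)=(0,\ a-w)\ \text{ for }i\in N_1,\qquad(U_i,V_i)=(a+w,\ 0)\ \text{ for }i\in N_2.\tag{A.10}$$
All these agents have margin $a(t)$.

*Even $n$.* Here $w=0$, so (A.2) holds and $K(t)=na(t)\le\kappa_nA_\phi(t)$. Lemma A.6(b) applies.

*Odd $n$.* Let $g$ be the remaining agent. Her planned sign alternates before a large odd date $\tau_0$, so that $w(\tau_0)=0$. Put $h_0=0$ and
$$h_{k+1}=\Big\lfloor\frac{A(\tau_k)}{2r-1}\Big\rfloor,\qquad\tau_{k+1}=\tau_k+h_k+h_{k+1}.$$
In phase $k$, which is the interval $[\tau_k,\tau_{k+1})$, her planned sign is $(-1)^{k+1}$. The $h_k$ are nondecreasing, and $w(\tau_k)=(-1)^kh_k$. Take $\tau=\tau_2$.

In phase $k$ we have $|w(t)|\le h_{k+1}\le a(t)$, so the counts in (A.10) are nonnegative. When $g$ has sign $-1$, the count $a-w$ rises by at most $2\le r+1$. Otherwise it does not rise. The count $a+w$ behaves symmetrically. Hence (A.2) holds for both groups.

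For agent $g$, in an even phase $k\ge2$, set
$$U_g(t)=r(\tau_k-\tau_{k-1})+(r-1)(t-\tau_k),\qquad V_g(t)=r(t-\tau_k).$$
In odd phases, exchange $U_g$ and $V_g$. Within a phase, each count rises by at most $r$ per period. At a change of phase, one count rises by $r$ and the other drops to zero. So (A.2) holds for $g$ too.

Throughout phase $k$, her margin is
$$r(h_{k-1}+h_k)-h_k\ge(2r-1)h_{k-1}\ge A(\tau_{k-2})-n\ge A(t)-O(\log^2t).$$
The last step uses $t-\tau_{k-2}\le6A(t)$ and the bound on $A'$. Her two counts sum to at most $2rh_{k+1}+2(2r-1)h_{k+1}=(6r-2)h_{k+1}$. Therefore
$$K(t)\le\Big(2r+\frac{6r-2}{2r-1}\Big)A(t)=\kappa_nA(t)\le\kappa_nA_\phi(t).$$
Lemma A.6(b) again applies. In both cases $N_1$ and $N_2$ eventually keep to different actions with positive probability. $\square$

**Proof of Corollary 2.1:** If $\phi(t)=\lambda\sqrt{2\log\log t}$ for large $t$, with $\lambda>0$, then $J(\phi)=\infty$ exactly when $\lambda\le1$. Part (a) follows from Propositions 2.1 and 2.2.

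In (b), $K(t)=n^2d(t)/2$, so (a) gives conformism up to the stated constant. Above it, assign the two groups opposite constant signs. Every margin is then $nd(t)/2=A_\psi(t)-O(1)$, where $\psi(t)=\lambda\sqrt{2\log\log t}$ for some $\lambda>1$. Apply Lemma A.6(b). $\square$

**Proof of Proposition 2.3:** (a) Use the plan and the function $a(t)$ from the even case of Proposition 2.2. In each period $t\ge\tau$ with $a(t+1)>a(t)$, let every agent permanently miss one trial of the other group. Everything else is seen at once. For $t\ge\tau$, every margin equals $a(t)-a(\tau)$, and $K(t)\le na(t)$. Apply Lemma A.6(b).

(b) Let $\tilde L(t)$ be the median of the $L_i(t)$, and let $\zeta(t)$ be the sign of $S(t)$. A majority of agents satisfy $\zeta(t)L_i(t)\ge0$, so $\zeta(t)\tilde L(t)=|\tilde L(t)|$.

With no late arrivals, each increment $L_i(t+1)-L_i(t)$ differs from $\sum_jX_j(t)$ by at most $K(t+1)-K(t)$. The same is then true of the increment of the median. Hence
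$$|\tilde L(t+1)|\ge|\tilde L(t)|+m|S(t)|+\zeta(t)\sum_j\varepsilon_j(t)-\big(K(t+1)-K(t)\big).$$
Since $|S(t)|\ge1$, the strong law for bounded martingale differences gives $|\tilde L(t)|\ge mt-K(t)-o(t)$ almost surely.

By (1), every $L_i(t)$ lies within $K(t)+O(1)$ of $\tilde L(t)$. If $\limsup K(t)/t<m/2$, it follows that $\min_i\zeta(t)L_i(t)\to\infty$. The increments of $L_i$ are bounded by $n$, so $\zeta(t)$ is eventually constant and conformism obtains.

For the example, let $n=2r+1$. Give $r+1$ agents the planned sign $1$ and the other $r$ the sign $-1$. Let everyone see everything at once, except that the smaller group never observes two designated members of the larger one. Then $K(t)=(n-1)(t-1)$ and every margin equals $t-1$. Apply Lemma A.6(a). $\square$

## References

Acemoglu, D., Ozdaglar, A. and Pattathil, S. (2023), "Learning, Diversity and Adaptation in Changing Environments: The Role of Weak Links", arXiv:2305.00474.

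Bala, V. and Goyal, S. (1998a), "Conformism and Diversity under Social Learning", Econometric Institute Report 9849/A, Erasmus University Rotterdam.

Bala, V. and Goyal, S. (1998b), "Learning from Neighbours", *Review of Economic Studies*, 65, 595–621.

Bala, V. and Goyal, S. (2001), "Conformism and Diversity under Social Learning", *Economic Theory*, 17, 101–120.

Chatterjee, S. (2019), "A General Method for Lower Bounds on Fluctuations of Random Variables", *Annals of Probability*, 47, 2140–2171.

Dasaratha, K. and He, K. (2020), "Network Structure and Naive Sequential Learning", *Theoretical Economics*, 15, 415–444.

Ellison, G. and Fudenberg, D. (1995), "Word-of-Mouth Communication and Social Learning", *Quarterly Journal of Economics*, 110, 93–125.

Erdős, P. (1942), "On the Law of the Iterated Logarithm", *Annals of Mathematics*, 43, 419–436.

Hall, P. and Heyde, C. C. (1980), *Martingale Limit Theory and Its Application*, Academic Press, New York.

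Itô, K. and McKean, H. P. (1965), *Diffusion Processes and Their Sample Paths*, Springer, Berlin.

Robbins, H. and Siegmund, D. (1970), "Boundary Crossing Probabilities for the Wiener Process and Sample Sums", *Annals of Mathematical Statistics*, 41, 1410–1429.
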